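\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{What Exact Likelihood Infers about Claim Sizes:\\
       A Diophantine Boundary in Loss Reserving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The amounts in a paid triangle always lie close to multiples of some
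common unit, and a compound likelihood can read that unit as the size of
every claim. We determine the effect on maximum likelihood with Gamma
severities and unrounded amounts. If the fitted model contains a Gamma
cell shock, the likelihood is unbounded on every triangle with at least
two positive cells. For almost every such triangle without an empty row,
we find the exact threshold in the cell dispersion at fixed cell means.
Without the shock, the fit fails as the claim volume $V$ grows. On a
fixed triangle with at least four accident years, a row frailty and free
levels, the estimated severity shape diverges, and the likelihood ratio
statistic for the true shape grows like $\log V$. On a $10\times10$
triangle its coefficient is $55/27$ for almost every development pattern
and $5/4$ for every rational one. In the first case we obtain the joint
limit law of the statistic and the severity estimates, a functional of a
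random lattice. The same mechanism sends the likelihood estimate of the
Tweedie power to $1$ as the dispersion vanishes, in every fixed
unsaturated log-linear model with an intercept and power in $(1,2)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A likelihood for paid amounts must account for claims that are never
observed one by one. In the hierarchy of \citet{VanOirbeek2026}, a cell
is the sum of a latent number of Gamma claims with shape $\alpha$ and
mean $\bar Y$. That paper shows that the population law identifies both
parameters. It also shows that free accident-year levels drive the
estimate of the row dispersion to homogeneity. The severity is held fixed
in that theorem. The extension to joint profiling assumes that the
supremum is attained, and the joint fits confine $\alpha$ to $[0.2,50]$.
Maximum likelihood for the severity is marked as not studied in its
information map. We ask what the exact likelihood does when $\alpha$ is
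released.

It moves to a second boundary, at which all claims have the same size.
For large $\alpha$ the density of a cell is a comb with teeth at the
multiples of $\bar Y$. A value of $\bar Y$ that puts every amount on a
tooth earns a high likelihood, and the search for such a value is a
problem of simultaneous Diophantine approximation. The latent counts must
remain plausible, which limits the search. A cell shock or a large
portfolio loosens that limit enough for the comb to win.

Parts of this mechanism are familiar. The Tweedie density is multimodal
for powers near one, and rounded data, which lie exactly on a lattice,
make its likelihood degenerate there \citep[see][]{DunnSmyth2005}.
\citet{Kendall1974} studied the chance fits produced by a search for a
unit of length. \citet{Clarkson1996} connected period estimation with
simultaneous approximation. Divergence of a likelihood ratio through a
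search over many alternatives goes back to \citet{Hartigan1985}. Our data
are continuous and may come from the fitted model itself. The components
of the mixture also share one severity parameter, a restriction whose
analogue restores consistency in finite Gamma mixtures
\citep{HeChen2020}. We know of no earlier unboundedness criterion,
divergence rate or limit law for this setting.

\subsection{Contributions}

Write $n$ for the number of positive cells, $z$ for the number of zero
cells and $\kappa_c$ for the cell dispersion. Amounts are unrounded
throughout.

\begin{enumerate}[label=(\arabic*), leftmargin=*, itemsep=4pt]
\item \emph{An exact threshold for boundedness.} Let $n\ge2$ and fix the
cell means. For almost every triangle without an empty row, the
likelihood at a finite $\kappa_c$ is unbounded in the severity exactly
when $z\kappa_c\le n/(n-1)$. Under strict inequality it is unbounded on
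every triangle. The full hierarchy therefore has no maximum-likelihood
estimate (Theorem~\ref{thm:bounded}).
\item \emph{Failure on large portfolios.} Take a fixed triangle with
$I\ge4$ rows, a row frailty and no cell shock, fitted with free levels.
As the volume $V$ grows, the estimate of $\alpha$ diverges and the
likelihood ratio test rejects the true shape with probability tending to
one. The rate is determined for almost every development pattern and for
every rational pattern, and the two rates differ
(Theorem~\ref{thm:rate}). A version for Tweedie regression follows
(Corollary~\ref{cor:tweedie}).
\item \emph{A replacement for the chi-squared limit.} In the same regime
and for almost every pattern, the fit selects one point of a random
lattice (Theorem~\ref{thm:limit}). If the triangle then grows too, the
centred statistic has a Gumbel limit and the estimate of the variance
scale has twice the asymptotic variance of the deviance estimate
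(Proposition~\ref{prop:gumbel}).
\end{enumerate}

Section~\ref{sec:model} writes down the likelihood.
Sections~\ref{sec:bounded}, \ref{sec:large} and~\ref{sec:limit} prove the
three contributions in turn, and Section~\ref{sec:impl} discusses their
use and their limits.

\section{The Exact Likelihood of a Paid Triangle}\label{sec:model}

\subsection{The hierarchy}

\begin{definition}[\citealp{VanOirbeek2026}]\label{def:model}
Let $U_i$ and $\varepsilon_{ij}$ be independent unit-mean Gamma variables
with shapes $\kappa_r$ and $\kappa_c$. An infinite shape means the
constant one. Given these variables, the counts $N_{ij}$ are independent
Poisson with means $\mu_iw_jU_i\varepsilon_{ij}$, where $\mu_i,w_j>0$ and
$\sum_jw_j=1$. The amount $X_{ij}$ is the sum of $N_{ij}$ independent
Gamma claims with shape $\alpha$ and mean $\bar Y$.
\end{definition}

\paragraph{Notation.} The observed cells are $c=(i,j)\in\cD$. Put
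\[
t=1/\bar Y,\qquad A=(1+1/\alpha)\bar Y,\qquad \nu_{ij}=\mu_iw_j\bar Y .
\]
With free levels and a free pattern, $\nu$ ranges over the cone $\cM$ of
positive arrays of product form. We use $(\nu,t,\alpha)$ as coordinates.
Let $d(a,b)=a\log(a/b)-a+b$, summed over cells when $a$ and $b$ are
arrays. The symbols $\lesssim$ and $\asymp$ hide positive constants, and
$|\cdot|$ is the Euclidean norm.

The likelihood of a triangle $x$ is
\begin{equation}\label{eq:lik}
L=\sum_m P(N=m)\prod_{c:\,x_c>0}g(x_c;m_c).
\end{equation}
Here $m_c\ge1$ where $x_c>0$, $m_c=0$ elsewhere, and $g(\cdot;m)$ is the
density of a sum of $m$ claims. Stirling's formula, with remainder
$0<\omega(s)<1/(12s)$, gives for an integer $m\ge1$
\begin{equation}\label{eq:stirling}
\frac{e^{-r}r^m}{m!}=\frac{e^{-d(m,r)-\omega(m)}}{\sqrt{2\pi m}},\qquad
g(x;m)=\frac1x\sqrt{\frac{m\alpha}{2\pi}}\,
e^{-\alpha d(m,tx)-\omega(m\alpha)} .
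\end{equation}
We often use $(\sqrt a-\sqrt b)^2\le d(a,b)\le(a-b)^2/b$. Bounding a
unimodal sum by its maximum plus its integral gives
\begin{equation}\label{eq:sum}
\sum_{m\ge1}e^{-\theta(\sqrt m-\sqrt u)^2}
\le1+\frac1\theta+2\sqrt{\frac{\pi u}{\theta}},\qquad \theta,u>0 .
\end{equation}

\subsection{One cell, uniformly in the severity shape}

For $\beta\in[0,1]$ define $h_\beta$ by $h_\beta''(s)=s^{\beta-2}$ and
$h_\beta(1)=h_\beta'(1)=0$. It lies between $h_0(s)=d(1,s)$ and
$h_1(s)=d(s,1)$. Hence, uniformly in $\beta$,
\begin{equation}\label{eq:h}
h_\beta(s)\ge(\sqrt s-1)^2=\tfrac12h_{1/2}(s),\qquad
h_\beta(s)\sim\tfrac12(s-1)^2\quad(s\to1).
\end{equation}
Part (iii) below is the saddlepoint approximation \citep{Jorgensen1997},
with the uniformity in $\alpha$ that we need.

\begin{lemma}[The cell density]\label{lem:cell}
Let $f$ be the density at $x>0$ of a compound Poisson--Gamma cell with
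mean $\nu$. Put $s=\nu/x$, $\beta=1/(1+\alpha)$, $k=txs^\beta$ and
$E=t(1-\beta)xh_\beta(s)=xh_\beta(s)/A$.
\begin{enumerate}[label=(\roman*), nosep]
\item $d(m,t\nu)+\alpha d(m,tx)=E+(1+\alpha)d(m,k)$ for all $m>0$.
\item $\sqrt{2\pi x}\,f
\le\sqrt2\,e^{-E}\bigl(\sqrt{\alpha/x}+\sqrt{s^\beta/A}\bigr)
\le2e^{-E/2}\bigl(\sqrt{(1+\alpha)/x}+A^{-1/2}\bigr)$.
\item If $x\to\infty$, $\alpha/x\to0$, $s\to1$ and $A\asymp1$, then
$\sqrt{2\pi x}\,f\sim A^{-1/2}e^{-E}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by expansion, since
$(1-\beta)h_\beta(s)=s-1-(s^\beta-1)/\beta$. With \eqref{eq:stirling} it
gives
\[
\sqrt{2\pi x}\,f=\sqrt{\frac{\alpha}{2\pi x}}\,e^{-E}
\sum_{m\ge1}e^{-(1+\alpha)d(m,k)-\omega(m)-\omega(m\alpha)} .
\]
Put $\sigma^2=k/(1+\alpha)=xs^\beta/(\alpha A)$. By \eqref{eq:sum} the sum
is at most $2+2\sqrt\pi\sigma$, which is the first bound in (ii). For the
second, use $s^{\beta/2}\le1+|\sqrt s-1|\le1+\sqrt{AE/x}$ and
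$\sqrt Ee^{-E/2}\le1$.

In (iii), $\sigma\to\infty$, $k\ge\sigma^2$ and $\alpha k\to\infty$. At
$m=k+\sigma v$ the summand tends to $e^{-v^2/2}$, locally uniformly in
$v$. It is at most
$\exp\{-(1+\alpha)(\sqrt m-\sqrt k)^2\}\le\exp\{-v^2/(4+2|v|)\}$. By
dominated convergence the sum is asymptotic to $\sqrt{2\pi}\sigma$.
\end{proof}

\section{When the Likelihood Is Bounded}\label{sec:bounded}

In this section $\cD$ may be any finite set of cells. ``Almost every''
refers to Lebesgue measure on the positive cells, with the zero cells
fixed. The exceptional triangles thus have probability zero under every
member of the hierarchy.

Label the positive cells $1,\dots,n$, and put $\xi_c=x_c/x_1$ and
$\Delta(m)=\max_c|m_c-m_1\xi_c|$. We use two classical results
\citep[Chapters I and VII]{Cassels1957}. Dirichlet's theorem gives, for
every $\xi$, integer vectors with $m_1\to\infty$ and
$\Delta(m)\le m_1^{-1/(n-1)}$. Khintchine's theorem concerns a decreasing
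function $\psi$. The inequality $\Delta(m)<\psi(m_1)$ is solvable for
infinitely many $m_1$ for almost every $\xi$ if $\sum_k\psi(k)^{n-1}$
diverges, and for almost no $\xi$ otherwise.

\begin{theorem}[The threshold]\label{thm:bounded}
Consider triangles with $n\ge2$ positive cells and $z\ge0$ zero cells.
\begin{enumerate}[label=(\roman*), nosep]
\item For every triangle, every $\nu\in\cM$, every
$\kappa_r\in(0,\infty]$ and every finite $\kappa_c$ with
$z\kappa_c<n/(n-1)$, we have $\sup_{t,\alpha}L=\infty$.
\item Suppose each row has a positive cell. For almost every triangle,
simultaneously for all $\nu$, all $\kappa_r$ and all finite $\kappa_c$,
\[
\sup_{t,\alpha}L=\infty\quad\Longleftrightarrow\quad
z\kappa_c\le\frac n{n-1}.
\]
\item If $\kappa_c=\infty$, then $L$ is bounded over all
$(\nu,\kappa_r,t,\alpha)$ for almost every triangle outside the closure
of $\cM$.
\end{enumerate}
\end{theorem}

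\begin{proof}
(i) Given $U$, the counts are independent and negative binomial. With
$\vartheta_c=\kappa_c/(\kappa_c+t\nu_cU_i)$, a zero count has probability
$\vartheta_c^{\kappa_c}$, and
\begin{equation}\label{eq:nb}
P(N_c=m_c\mid U)\asymp
m_c^{\kappa_c-1}\vartheta_c^{\kappa_c}(1-\vartheta_c)^{m_c},
\qquad m_c\ge1 .
\end{equation}
Suppose $\Delta(m)\le\sigma\le1$ with $m_1$ large. Take $t=m_1/x_1$ and
$\alpha=t/\sigma^2$. On the event that all $U_i\in[\frac12,2]$ we have
$\vartheta_c\asymp1/t$, so $P(N=m)\gtrsim t^{-n-z\kappa_c}$. Also
$\alpha d(m_c,tx_c)\le1/x_c$, so $g(x_c;m_c)\gtrsim t/\sigma$. One term of
\eqref{eq:lik} therefore gives
\begin{equation}\label{eq:gain}
L\gtrsim m_1^{-z\kappa_c}\sigma^{-n}.
\end{equation}
Dirichlet's theorem allows $\sigma=m_1^{-1/(n-1)}$ with $m_1\to\infty$.

(ii) For almost every triangle, Khintchine's theorem allows
$\sigma=(m_1\log m_1)^{-1/(n-1)}$ in \eqref{eq:gain}. This covers the
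case of equality. For the converse put
\[
\delta(t)=\max_{c\le n}\ \min_{m\ge1}\bigl|\sqrt m-\sqrt{tx_c}\bigr| .
\]
For almost every triangle and every $\epsilon>0$, the convergence case
gives $\Delta(m)\gtrsim m_1^{-1/(n-1)-\epsilon}$ for all $m$. If
$\delta(t)\le1$, the minimising integers satisfy $m_1\lesssim1+t$ and
$\Delta(m)\lesssim\delta(t)\sqrt{1+t}$. Hence, for all $t>0$,
\begin{equation}\label{eq:delta}
\delta(t)\sqrt{1+t}\gtrsim(1+t)^{-1/(n-1)-\epsilon}.
\end{equation}

Attach each zero cell to a positive cell of its row. Let $\gamma_c$ be
$\kappa_c$ times the number attached to $c$, so that
$\sum_c\gamma_c=z\kappa_c$. Within a row the $\vartheta_c$ are comparable,
uniformly in $t$ and $U$. By \eqref{eq:nb},
\[
P(N=m\mid U)\lesssim\prod_{c\le n}m_c^{\kappa_c-1}
\vartheta_c^{\kappa_c+\gamma_c}e^{-m_c\vartheta_c}
\lesssim\prod_{c\le n}m_c^{-1-\gamma_c},
\]
and therefore
\[
L\lesssim\prod_{c\le n}\sqrt\alpha\sum_{m\ge1}m^{-1/2-\gamma_c}
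e^{-\alpha(\sqrt m-\sqrt{tx_c})^2}.
\]
For $\alpha\le1$, group the terms by the integer part of $\sqrt m$. The
weights $m^{-1/2}$ in a group sum to at most $3$. Each factor is then at
most $3\sqrt\alpha(3+\sqrt{\pi/\alpha})$, which is bounded.

For $\alpha\ge1$, write $y=\sqrt m-\sqrt{tx_c}$. Since
$(1+tx_c)/m\le3+2y^2$, we have
$m^{-1/2-\gamma_c}\lesssim(1+t)^{-1/2-\gamma_c}e^{\alpha y^2/4}$. Of the
remaining exponent $-\frac34\alpha y^2$, bound $-\frac12\alpha y^2$ by its
maximum over $m$ and sum the rest by \eqref{eq:sum}. This gives
\[
L\lesssim(1+t)^{-z\kappa_c}
\Bigl(1+\sqrt{\tfrac{\alpha}{1+t}}\Bigr)^{n}e^{-\alpha\delta(t)^2/2}
\lesssim(1+t)^{-z\kappa_c}
\Bigl\{1+\bigl(\delta(t)\sqrt{1+t}\bigr)^{-n}\Bigr\}.
\]
By \eqref{eq:delta} this is bounded when $z\kappa_c>n/(n-1)$.

(iii) The likelihood at a finite $\kappa_r$ averages likelihoods with
$\kappa_r=\infty$ and means $(U_i\nu_{ij})\in\cM$. As in Theorem~1 of
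\citet{VanOirbeek2026}, we may therefore take $\kappa_r=\infty$. By
assumption $T=\inf_{\cM}\sum_{\cD}(\sqrt{\nu_c}-\sqrt{x_c})^2$ is
positive. A zero cell contributes $e^{-t\nu_c}\le e^{-\nu_c/A}$. For
$\alpha\le1$, Lemma~\ref{lem:cell}(ii) and \eqref{eq:h} then give
$L\lesssim(1+A^{-1/2})^ne^{-T/(2A)}$, which is bounded.

For $\alpha\ge1$, \eqref{eq:stirling} gives
$L\lesssim\alpha^{n/2}\sum_me^{-d(m,t\nu)-\alpha d(m,tx)}$. Split
$\alpha d(m,tx)$ into thirds. One third plus $d(m,t\nu)$ is at least
$\frac13|\sqrt m-\sqrt{tx}|^2+|\sqrt m-\sqrt{t\nu}|^2\ge tT/4$. Another
is at least $\alpha\delta(t)^2/3$. Sum the last by \eqref{eq:sum}. Then
\[
L\lesssim e^{-tT/4}(\sqrt\alpha+\sqrt t)^ne^{-\alpha\delta(t)^2/3}
\lesssim e^{-tT/4}\bigl(\delta(t)^{-1}+\sqrt t\bigr)^n,
\]
which is bounded by \eqref{eq:delta}.
\end{proof}

Changing $t$ at fixed $\nu$ multiplies all levels by one factor, so
part (i) also applies to levels anchored up to a common scale. Its
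condition holds for small $\kappa_c$, and for every finite $\kappa_c$ if
no cell is zero. The profile likelihood of $\kappa_r$ over all other
parameters is thus identically infinite. A single row with equal means
and $\kappa_r=\infty$ gives the ordinary compound negative
binomial--Gamma model for independent observations. It too has no
maximum-likelihood estimate on any sample with two positive values.

\section{What the Fit Returns on a Large Portfolio}\label{sec:large}

\subsection{The regime}

Part (iii) of Theorem~\ref{thm:bounded} makes the model without a cell
shock the natural one to fit. We study it in the regime of
\citet{HarnauNielsen2018}, where the triangle stays fixed and the
portfolio grows.

\begin{definition}[Large portfolio]\label{def:large}
Fix $I\ge4$, $\cD=\{(i,j):i+j\le I+1\}$ and $n=I(I+1)/2$. The data follow
Definition~\ref{def:model} with $\kappa_c=\infty$ and $\mu_i=V\mu_i^0$,
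where $V\to\infty$. The true values $\mu^0$, $w$, $\kappa_r<\infty$,
$\alpha_0$ and $\bar Y_0$ are fixed. The fitted model has
$\kappa_c=\infty$ and all other parameters free.
\end{definition}

As above, profiling reduces the fit to $\kappa_r=\infty$. Let $A_0$ be the
true value of $A$, put $\nu^0_{ij}=\mu_i^0w_j\bar Y_0$, and write
\begin{equation}\label{eq:data}
x_{ij}=V\nu^0_{ij}U_i+\sqrt V\,Z_{ij}.
\end{equation}
By Lemma~\ref{lem:cell}(iii) and Scheff\'e's lemma, $(U,Z)$ converges in
total variation. In the limit the $Z_{ij}$ are independent
$\mathcal N(0,A_0\nu^0_{ij}U_i)$ given $U$. All our statements are in
probability or in law, so we give $(U,Z)$ this limit law from now on.

Let $\tilde\nu$ be the chain-ladder fit, which minimises $d(x,\nu)$ over
$\cM$, and let $D=2d(x,\tilde\nu)$ be its deviance. The usual quadratic
expansion shows that $D$ converges to a continuous function of $(U,Z)$
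with law $A_0\chi^2_{n-2I+1}$ \citep[see][]{HarnauNielsen2018}.

We localise in two ways. A sequence of triangles is \emph{regular} if
$x_c\asymp V$ and $D\asymp1$. Such bounds hold outside an event of
arbitrarily small probability. Also, $(U,Z)$ has a bounded density on each
box $\cB=\{K^{-1}\le U_i\le K,\ |Z_c|\le K\}$. To show that an event is
unlikely, it is therefore enough to work with the uniform law $P_\cB$ on
a large box.

Put $S=\sum_cx_c$ and $q_c=x_c/S$. For an array $m$ of positive integers
with total $M$, put $t_m=M/S$ and $G_m=2d(m,t_mx)$. Then
\begin{equation}\label{eq:split}
d(m,tx)=\tfrac12G_m+S\,d(t_m,t),\qquad G_m\ge M\,|m/M-q|^2,
\end{equation}
the second by Pinsker's inequality. Normalise the likelihood as
$\cL=L\prod_c\sqrt{2\pi x_c}$, and put
\[
\Omega(\alpha)=\prod_c\sqrt{\frac{\alpha}{2\pi x_c}},\qquad
\cL_0=\Bigl(\frac n{eD}\Bigr)^{n/2}.
\]

\begin{lemma}[The smooth range and the comb]\label{lem:shape}
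Along a regular sequence the following hold.
\begin{enumerate}[label=(\roman*), nosep]
\item $\cL\lesssim(1+\alpha/V)^{n/2}$ for all $(\nu,t,\alpha)$.
\item If $\alpha=o(V)$, then $\sup_{\nu,t}\cL\sim\cL_0$, and
$\cL\sim\cL_0$ forces $A=D/n+o(1)$.
\item For each $\eta\in(0,\frac13)$, if $V$ and $\alpha/V$ are large
enough, then for all $\nu$ and $t$
\[
\cL\le e^\eta\,\Omega(\alpha)\max_m
\exp\bigl\{-(1-3\eta)\bigl[t_mD/2+\alpha d(m,tx)\bigr]\bigr\}.
\]
\item If $t\asymp1$, $\alpha\ge1$ and $|m-tx|=O(1)$, then at
$\nu=\tilde\nu$
\[
\cL\ge(1-o(1))\,\Omega(\alpha)\exp\{-tD/2-\alpha d(m,tx)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:h}, a bounded value of $\sum_cx_ch_\beta(\nu_c/x_c)$ forces
$\nu_c/x_c\to1$, and then all values of $\beta$ give asymptotically equal
sums. At $\beta=0$ the sum is $d(x,\nu)$. Hence, uniformly in $\beta$,
\begin{equation}\label{eq:dev}
\inf_{\nu\in\cM}\sum_cx_ch_\beta(\nu_c/x_c)
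\sim\sum_cx_ch_\beta(\tilde\nu_c/x_c)\sim D/2 .
\end{equation}

(i) Let $E_+$ be the sum over cells of $E$. Then $E_+\ge D/(3A)$ for large
$V$, and Lemma~\ref{lem:cell}(ii) gives
$\cL\lesssim e^{-E_+/2}(\sqrt{(1+\alpha)/V}+A^{-1/2})^n$. Maximise over
$A$.

(ii) By the same bound, $\cL\gtrsim1$ forces $A\asymp1$ and $E_+=O(1)$.
Lemma~\ref{lem:cell}(iii) then gives
$\cL\sim A^{-n/2}e^{-E_+}\le(1+o(1))A^{-n/2}e^{-D/(2A)}$. Asymptotic
equality holds at $\tilde\nu$. The last function has its unique maximum
$\cL_0$ at $A=D/n$.

(iii) By \eqref{eq:stirling},
$\cL\le\Omega(\alpha)\sum_me^{-d(m,t\nu)-\alpha d(m,tx)}$. Split $\alpha$
as $\eta\alpha+\eta\alpha+(1-2\eta)\alpha$. Apply
Lemma~\ref{lem:cell}(i) with $\eta\alpha$ in place of $\alpha$, and then
\eqref{eq:dev}, to get
\[
d(m,t\nu)+\eta\alpha d(m,tx)\ge(1-\eta)tD/2 .
\]
By \eqref{eq:sum} and $\sqrt t\le1+t$, we have
$\sum_me^{-\eta\alpha d(m,tx)}\le e^{\eta+\eta tD/2}$ once $\alpha/V$ is
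large. Thus
$\cL\le e^\eta\Omega(\alpha)\max_m\exp\{-(1-2\eta)[tD/2+\alpha d(m,tx)]\}$.
Finally, \eqref{eq:split} gives
\[
tD/2+\eta\alpha d(m,tx)\ge tD/2+\eta\alpha S(\sqrt t-\sqrt{t_m})^2
\ge(1-\eta)t_mD/2 ,
\]
and $(1-2\eta)(1-\eta)\ge1-3\eta$.

(iv) Keep the term $m$ of \eqref{eq:lik}. Its Stirling remainders vanish,
and
\[
d(m,t\tilde\nu)=tD/2+d(m,tx)+\sum_c(m_c-tx_c)\log(x_c/\tilde\nu_c)
=tD/2+o(1).\qedhere
\]
\end{proof}

\subsection{How closely a comb can fit}

The triangle lies near the subspace of arrays whose rows are proportional
to $w$. The arithmetic of $w$ therefore matters. For $\ell\in\Z^{\cD}$ put
$\|\ell\|_w=\max_i|\sum_j\ell_{ij}w_j|$. Call $w$ \emph{generic} if
\begin{equation}\label{eq:generic}
\sum_{\ell\ne0,\ \ell_{I1}=0}|\ell|^{-(n-1)}\,\|\ell\|_w^{-1}<\infty ,
\end{equation}
and \emph{rational} if all $w_j$ are rational.

\begin{lemma}[Small linear forms]\label{lem:forms}
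Almost every $w$ is generic. For every $w$, all $H\ge1$ and all $y>0$,
\[
P_\cB\bigl(\exists\,\ell\ne0:\ |\ell|\le H,\ |\ell\cdot x|\le y\bigr)
\lesssim y\Bigl(\frac{H^{n-1}}V+\frac{H^{n-I-1}}{\sqrt V}\Bigr).
\]
For generic $w$ the second term can be omitted.
\end{lemma}

\begin{proof}
Condition \eqref{eq:generic} is unchanged by scaling, so let $w$ be
uniform on $[0,1]^I$. For $r=1-1/(2n)$, integration over the weight that
multiplies the largest entry of $\ell$ gives
$\E\|\ell\|_w^{-r}\lesssim|\ell|^{-r}$. The $r$th powers of the terms in
\eqref{eq:generic} thus have expected sum at most a constant times
$\sum_{\Z^{n-1}\setminus0}|\ell|^{-n+1/2}<\infty$. Since $r<1$, the series
itself converges almost surely.

Now fix $w$. Integrating over one $U_i$ or one $Z_c$ in \eqref{eq:data}
gives
\begin{equation}\label{eq:oneform}
P_\cB(|\ell\cdot x|\le y)\lesssim
y\min\Bigl\{\frac1{V\|\ell\|_w},\ \frac1{\sqrt V|\ell|}\Bigr\}.
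\end{equation}
For $v\ge w_1$ there are $O(H^{n-I}v^I)$ arrays with $|\ell|\le H$ and
$\|\ell\|_w\le v$. Indeed, once the entries outside the first column are
chosen, each $\ell_{i1}$ has $O(v)$ possible values. Dyadic summation over
$0<|\ell|\le H$ yields
\[
\sum_{\|\ell\|_w\ge w_1}\|\ell\|_w^{-1}\lesssim H^{n-1},\qquad
\sum_{\|\ell\|_w<w_1}|\ell|^{-1}\lesssim H^{n-I-1},
\]
which proves the bound. The last row has one cell, so $\|\ell\|_w<w_1$
forces $\ell_{I1}=0$. For generic $w$, the sum of $\|\ell\|_w^{-1}$ over
these arrays is also $O(H^{n-1})$, by \eqref{eq:generic}.
\end{proof}

The two terms of the lemma correspond to two exponents,
\[
b_0=n-1,\qquad b_1=2(n-I-1),
\]
and $b_1>b_0$ because $I\ge4$.

\begin{lemma}[Best approximation]\label{lem:approx}\leavevmode
\begin{enumerate}[label=(\roman*), nosep]
\item Let $b=b_1$, or let $b=b_0$ with $w$ generic. For fixed
$0<t_1<t_2$, there are $t\in[t_1,t_2]$ and $m\in\Z^n$ with
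$|m-tx|=O_P(V^{-1/b})$.
\item Let $b=b_0$, or let $b=b_1$ with $w$ rational. Then
$\theta_V=\inf_m(1+t_m)^2V^{1+2/b}G_m$ satisfies $1/\theta_V=O_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use transference \citep{Banaszczyk1993}. If the dual of a lattice
in $\R^n$ has no nonzero vector shorter than $\lambda$, then every point
is within $n/(2\lambda)$ of the lattice. Take $H=\epsilon V^{1/b}$ and the
lattice of points
\[
\bigl(m_1/x_1,\ H(m_c-m_1\xi_c)_{c\ge2}\bigr),\qquad m\in\Z^n .
\]
Its dual consists of the points $(\ell\cdot x,(\ell_c/H)_{c\ge2})$. A dual
vector shorter than $n/(t_2-t_1)$ has $|\ell\cdot x|\lesssim1$ and
$|\ell|\lesssim H$. By Lemma~\ref{lem:forms}, a nonzero one exists with
$P_\cB$-probability $O(\epsilon)$. Otherwise some lattice point is within
$(t_2-t_1)/2$ of $((t_1+t_2)/2,0,\dots,0)$. Then $t=m_1/x_1$ lies in
$[t_1,t_2]$ and $|m-tx|\lesssim1/H$.

(ii) If $\theta_V<\epsilon^2\le1$, then by \eqref{eq:split} some $m$ has
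\begin{equation}\label{eq:close}
|m/M-q|\lesssim r_M:=\epsilon\,V^{-1/2-1/b}M^{-1/2}(1+M/V)^{-1}.
\end{equation}
Let $b=b_0$. Under $P_\cB$ and given $U$, the point $q$ stays in a ball of
radius $O(V^{-1/2})$ in the simplex, with density $O(V^{(n-1)/2})$. For
each $M$, only $O((1+M/\sqrt V)^{n-1})$ arrays can satisfy
\eqref{eq:close}. The probability is therefore at most a constant times
\[
\sum_{M\ge1}(1+M/\sqrt V)^{n-1}(\sqrt Vr_M)^{n-1}
\lesssim\frac{\epsilon^{n-1}}V\sum_{M\ge1}(1+M/V)^{-(n-1)/2}
\lesssim\epsilon^{n-1}.
\]

Now let $b=b_1$ with $w$ rational. The arrays with rows proportional to
$w$ form a rational subspace of dimension $I$. Let $\Pi$ project onto its
orthogonal complement, of dimension $n'=n-I\ge6$. Then $\Pi\Z^n$ is a
lattice and $\Pi q=\sqrt V\,\Pi Z/S$. Outside an event of small
probability, $|\Pi Z|\asymp1$.

Since $r_M=o(V^{-1/2})$, \eqref{eq:close} implies that $v=\Pi m$ is
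nonzero, with $|v|\asymp M/\sqrt V$. Put $s=|v|/\sqrt V$. The angle
between $v$ and $\Pi Z$ is then at most a constant times
\[
\sqrt Vr_M\asymp\epsilon\,V^{-1/2-1/b}s^{-1/2}(1+s)^{-1}.
\]
Under $P_\cB$ the direction of $\Pi Z$ has a bounded density. For a given
$v$, the probability is thus at most a constant times this angle to the
power $n'-1$. Sum over $v\in\Pi\Z^n\setminus0$ and use $(n'-1)/b=1/2$.
The result is at most a constant times
\[
\epsilon^{n'-1}V^{-n'/2}\cdot V^{n'/2}
\int_0^\infty s^{(n'-1)/2}(1+s)^{-(n'-1)}\,ds
\lesssim\epsilon^{n'-1}.\qedhere
\]
\end{proof}

\subsection{The boundary}

The likelihood ratio statistic for the true severity shape is
\[
W_V=2\log\bigl(\sup L\big/\sup\nolimits_{\alpha=\alpha_0}L\bigr).
\]

\begin{theorem}[Divergence of the severity shape]\label{thm:rate}
Under Definition~\ref{def:large}, let $\hat\alpha$ be any estimator whose
profile log-likelihood is within $O_P(1)$ of the supremum.
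\begin{enumerate}[label=(\roman*), nosep]
\item For every $w$, we have $V^{1+2/b_1}/\hat\alpha=O_P(1)$ and
\[
\frac{2n}{b_1}\log V-O_P(1)\le W_V\le\frac{2n}{b_0}\log V+O_P(1).
\]
\item With $b=b_0$ for generic $w$, and $b=b_1$ for rational $w$,
\[
W_V=\frac{2n}b\log V+O_P(1),\qquad
\log\hat\alpha=\Bigl(1+\frac2b\Bigr)\log V+O_P(1).
\]
\item Suppose instead that the fit is restricted to $\alpha\le a_V$, where
$\alpha_0\le a_V=o(V)$. Then the statistic tends to zero in probability.
Any fit within $o_P(1)$ of the restricted supremum of the log-likelihood
has $\hat A=D/n+o_P(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
After discarding events of small probability, we may treat the triangles
as regular and the $O_P$ bounds as deterministic.
Lemma~\ref{lem:shape}(ii) gives (iii). It also shows that the supremum of
$\cL$ at $\alpha_0$ is of order one.

Let $b$ be as in Lemma~\ref{lem:approx}(i), and take $\alpha=V^{1+2/b}$.
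Then $\alpha d(m,tx)=O(1)$, so Lemma~\ref{lem:shape}(iv) gives
$\sup\cL\gtrsim V^{n/b}$. Lemma~\ref{lem:shape}(i) now forces
$\hat\alpha\gtrsim V^{1+2/b}$.

Let $b$ be as in Lemma~\ref{lem:approx}(ii), and write
$\alpha=aV^{1+2/b}$. If $\alpha/V$ is bounded, so is $\cL$. Otherwise
Lemma~\ref{lem:shape}(iii) and \eqref{eq:split} give, for some constant
$C$,
\begin{equation}\label{eq:upper}
\cL\lesssim V^{n/b}a^{n/2}\sup_{s>0}e^{-\{s+a(1+s)^{-2}\}/C}
\lesssim V^{n/b}a^{n/2}e^{-a^{1/3}/C}.
\end{equation}
Thus $\sup\cL\lesssim V^{n/b}$, which completes (i). In (ii), both parts
of Lemma~\ref{lem:approx} apply with the same $b$. Then
$\sup\cL\asymp V^{n/b}$, and \eqref{eq:upper} forces $a\asymp1$ at
$\hat\alpha$.
\end{proof}

For $I=10$, the coefficient of $\log V$ in $W_V$ is $55/27$ for generic
patterns and $5/4$ for rational ones. For every pattern, a likelihood
confidence set with a fixed cutoff has coverage tending to zero.

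The limit law of $(U,Z)$ depends on the severity only through $A_0$ and
the cell means. Severities that agree in these cannot be distinguished in
the limit. The restricted fit reports this correctly, by a flat profile.
The unrestricted fit instead rejects every fixed shape.

\subsection{The Tweedie power}

A Tweedie regression has a common dispersion, and its mean severity varies
between cells. Near the boundary this variation is too small to disturb
the comb.

\begin{corollary}[Small-dispersion Tweedie regression]\label{cor:tweedie}
Consider $n$ independent Tweedie observations with variances
$\phi\nu_c^p$, $1<p<2$. Let the means follow a fixed log-linear model that
contains an intercept and has rank less than $n$. Fix the true means and
power, and let the true dispersion $\phi_0$ tend to zero. If $l(p)$ is the
profile log-likelihood, then for every $\epsilon\in(0,1)$
\[
\sup_{p<1+\epsilon}l(p)-\sup_{p\ge1+\epsilon}l(p)
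\ \ge\ \frac n{2(n-1)}\log\frac1{\phi_0}-O_P(1).
\]
In particular, any global maximiser tends to $1$ in probability.
\end{corollary}

\begin{proof}
Multiply the data by $V=1/\phi_0$, which preserves the model. As before,
\eqref{eq:data} holds with $U\equiv1$ and nondegenerate Gaussian $Z$. Let
$\cM$ be the log-linear model. Its Poisson deviance has an almost surely
positive limit, so \eqref{eq:dev} applies.

A Tweedie cell is the cell of Lemma~\ref{lem:cell} with $\beta=p-1$ and
$A=\phi\nu_c^\beta$. Put $A'=\phi V^\beta$. Then $s^\beta/A\asymp1/A'$,
and \eqref{eq:h} gives $s^{-\beta}h_\beta(s)\gtrsim\min\{h_{1/2}(s),1\}$.
Hence $E_+\gtrsim1/A'$ by \eqref{eq:dev}. The first bound in
Lemma~\ref{lem:cell}(ii) shows that $\cL\lesssim1$ on $p\ge1+\epsilon$.

The second bound in \eqref{eq:oneform} sums to $O(yH^{n-1}/\sqrt V)$. The
proof of Lemma~\ref{lem:approx}(i) therefore works with $b=2(n-1)$. Take
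its $t$ and $m$, with $\alpha=V^{1+2/b}$ and $\nu=\tilde\nu$. Choose
$\phi$ so that the reciprocal mean severities are
$t_c=t(\tilde\nu_c/V)^{-\beta}=t+O(1/\alpha)$. Then
$|m_c-t_cx_c|=O_P(V^{-1/b})$. The calculation of
Lemma~\ref{lem:shape}(iv), made cell by cell, gives
$\log\cL\ge(n/b)\log V-O_P(1)$.
\end{proof}

\section{The Limit Law}\label{sec:limit}

\subsection{The lattice of candidate counts}

We return to Definition~\ref{def:large}. Put
\[
\rho=\Bigl(\frac SD\prod_c\sqrt{q_c}\Bigr)^{1/(n-1)},
\]
which is of order $V^{1/(n-1)}$. Let $O_q$ be an isometry from the
orthogonal complement of $(\sqrt{q_c})_c$ onto $\R^{n-1}$, chosen
continuously in $q$. Map an integer array $m$ with total $M$ to
\begin{equation}\label{eq:map}
\tau=\frac{MD}S,\qquad
y=\rho\,O_q\Bigl(\frac{m_c-Mq_c}{\sqrt{q_c}}\Bigr)_c .
\end{equation}
With a suitable orientation this linear map has determinant one. Its image
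$\Lambda_V$ is a lattice of covolume one. Let $\Lambda$ be a random
lattice drawn from the invariant probability measure on
$\mathrm{SL}_n(\R)/\mathrm{SL}_n(\Z)$.

Convergence to $\Lambda$ is the standard route to limit laws in
Diophantine approximation \citep{MarklofStrombergsson2010,Marklof2024}.
There the target is typically sampled from a fixed absolutely continuous
law. Our target $q$ concentrates near a subspace, so we combine
Lemma~\ref{lem:forms} with a standard invariance argument. For $R\ge1$
and $v\in\R^{n-1}$, put
\[
g_R(\tau,y)=(\tau/R,\ R^{1/(n-1)}y),\qquad u(v)(\tau,y)=(\tau,\ y-\tau v).
\]
Then $g_Ru(v)g_R^{-1}=u(R^{n/(n-1)}v)$. Let $\chi$ be a smooth, compactly
supported density and $F$ a smooth, compactly supported function of
lattices. \citet[Theorem~1.1]{KleinbockMargulis2012} give
\begin{equation}\label{eq:km}
\int F(g_Ru(v)\Gamma)\,\chi(v)\,dv\longrightarrow\E F(\Lambda)
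\qquad(R\to\infty),
\end{equation}
uniformly for $\Gamma$ in compact sets.

\begin{lemma}[Equidistribution]\label{lem:equi}
For generic $w$, $(U,Z,\Lambda_V)$ converges in law to $(U,Z,\Lambda)$,
with $\Lambda$ independent of $(U,Z)$.
\end{lemma}

\begin{proof}
First consider $\Gamma_V=g_Vu(\xi)\Z^n$, where $\xi=(\xi_c)_{c\ge2}$. Let
$\mathcal K_\epsilon$ be the set of lattices whose dual has no nonzero
vector shorter than $\epsilon\le1$. It is compact by Mahler's criterion.

Let $1\le R\le V$. If $g_R^{-1}\Gamma_V\notin\mathcal K_\epsilon$, then
some $\ell\ne0$ has $|\ell\cdot x|\lesssim\epsilon R$ and
$|\ell|\lesssim(V/R)^{1/(n-1)}$. By Lemma~\ref{lem:forms} this has
$P_\cB$-probability $O(\epsilon)$, uniformly in $R$. Hence $\Gamma_V$ is
tight, and every subsequential limit $(U,Z,\Gamma)$ satisfies
\begin{equation}\label{eq:tight}
\sup_{R\ge1}P(g_R^{-1}\Gamma\notin\mathcal K_\epsilon)\longrightarrow0
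\qquad(\epsilon\to0).
\end{equation}

Replacing $\Gamma_V$ by $u(v)\Gamma_V$ amounts to adding
$x_1V^{-1/2-n/(n-1)}v_c$ to each $Z_c$ with $c\ge2$. This shift tends to
zero and depends only on $(U,Z_1)$. It changes the law of $(U,Z)$ by
$o(1)$ in total variation. The law of $(U,Z,\Gamma)$ is therefore
invariant under $\Gamma\mapsto u(v)\Gamma$. For bounded continuous
$\varphi$,
\[
\E\,\varphi(U,Z)F(\Gamma)
=\E\,\varphi(U,Z)\int F\bigl(g_Ru(v)g_R^{-1}\Gamma\bigr)\chi(v)\,dv .
\]
Let $R\to\infty$ and use \eqref{eq:km} and \eqref{eq:tight}. The right side
tends to $\E\varphi(U,Z)\,\E F(\Lambda)$. So $\Gamma$ has the invariant law
and is independent of $(U,Z)$.

A point $(\tau',y')$ of $\Gamma_V$ corresponds to
$m=(V\tau'/x_1)x+(0,V^{-1/(n-1)}y')$. Substitute this in \eqref{eq:map},
noting that the multiple of $x$ contributes nothing to $y$. We get
$\Lambda_V=B_V\Gamma_V$, where $B_V$ converges almost surely to a matrix
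in $\mathrm{SL}_n(\R)$ that depends only on $(U,Z)$. Independence and
invariance give the result.
\end{proof}

\subsection{The point that the fit selects}

For $\tau>0$ define
\[
\Phi(\tau,y)=n\log\frac{\tau}{2\pi|y|^2}-\tau .
\]
The section of $\{\Phi>v\}$ at $\tau$ is a ball of squared radius
$(\tau/2\pi)e^{-(\tau+v)/n}$. Integration over $\tau$ gives
\begin{equation}\label{eq:vol}
\operatorname{vol}\{\Phi>v\}
=2\Bigl(\frac n{n-1}\Bigr)^{(n+1)/2}e^{-(n-1)v/(2n)} .
\end{equation}
The expected number of nonzero points of $\Lambda$ in a set equals its
volume \citep{Siegel1945}. Almost surely, then, no nonzero point has
$\tau=0$ or $y=0$, and each set $\{\Phi>v\}$ contains finitely many
points. A tie between two points imposes a nontrivial analytic equation on
a basis, so ties have probability zero. Hence $\Phi$ has a unique
maximiser $(\tau^*,y^*)$ on $\Lambda\cap\{\tau>0\}$. Write $\Phi^*$ for the
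maximum.

\begin{theorem}[Random-lattice limit]\label{thm:limit}
Under Definition~\ref{def:large} with generic $w$, let
$(\hat\alpha,\hat A)$ come from any fit whose log-likelihood is within
$o_P(1)$ of the supremum. Then, in law,
\[
\Bigl(W_V-2\log\frac{\rho S}D,\ \ \frac{\hat\alpha D}{\rho^2S},\ \
\frac D{\hat A},\ \ \frac D{A_0}\Bigr)\longrightarrow
\Bigl(\Phi^*,\ \ \frac{n\tau^*}{|y^*|^2},\ \ \tau^*,\ \
\chi^2_{n-2I+1}\Bigr).
\]
The last coordinate of the limit is independent of the first three.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:equi}, Lemma~\ref{lem:approx}(ii) with $b=b_0$, and
Skorokhod's representation along subsequences. It suffices to treat a
regular sequence with $\Lambda_V\to\Lambda$, $\theta_V\gtrsim1$ and a
log-likelihood gap tending to zero. We may assume that $\Lambda$ has the
almost sure properties just listed.

Write $\alpha=a\rho^2S/D$ and $Q_m=\sum_c(m_c-Mq_c)^2/(Mq_c)$. Direct
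substitution gives
\[
t_mD=\tau,\qquad \alpha Q_m=\frac{a|y|^2}\tau,\qquad
\frac{\Omega(\alpha)}{\cL_0}
=\frac{\rho S}D\Bigl(\frac{ea}{2\pi n}\Bigr)^{n/2}.
\]
If $\tau\asymp1$ and $y$ is bounded, then $|m-t_mx|\to0$ and
$G_m\sim Q_m$. Define
\[
\Psi(a,\tau,y)=\Bigl(\frac{ea}{2\pi n}\Bigr)^{n/2}
\exp\Bigl\{-\frac\tau2-\frac{a|y|^2}{2\tau}\Bigr\}.
\]
Its unique maximum in $a$ is $e^{\Phi/2}$, at $a=n\tau/|y|^2$.

\emph{Lower bound.} Choose arrays $m$ whose images tend to
$(\tau^*,y^*)$. Apply Lemma~\ref{lem:shape}(iv) with $t=t_m$ and
$a=n\tau^*/|y^*|^2$. The fitted value $\hat\cL$ then satisfies
\begin{equation}\label{eq:liminf}
\liminf\frac{D\,\hat\cL}{\rho S\,\cL_0}\ge e^{\Phi^*/2}.
\end{equation}

\emph{Upper bound.} By \eqref{eq:liminf} and Lemma~\ref{lem:shape}(i),
$\hat\alpha/V\to\infty$. Apply Lemma~\ref{lem:shape}(iii) with $\eta\to0$
slowly. There are arrays $\hat m$, with images $(\hat\tau,\hat y)$, such
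that
\begin{equation}\label{eq:limsup}
\frac{D\,\hat\cL}{\rho S\,\cL_0}\le(1+o(1))
\Bigl(\frac{e\hat a}{2\pi n}\Bigr)^{n/2}
\exp\bigl\{-(1-o(1))\bigl[\hat\tau/2
+\hat\alpha d(\hat m,\hat tx)\bigr]\bigr\}.
\end{equation}
Here $\hat\alpha d(\hat m,\hat tx)\ge\hat\alpha G_{\hat m}/2
\gtrsim\hat a(1+\hat\tau)^{-2}$. As in \eqref{eq:upper}, comparison with
\eqref{eq:liminf} forces $\hat a\asymp1$. The bracket in
\eqref{eq:limsup} is then bounded.

By \eqref{eq:split}, $G_m\gtrsim Q_m$, so
$|\hat y|^2\lesssim\hat\tau\lesssim1$. Along a further subsequence,
$\hat a\to a$ and $(\hat\tau,\hat y)$ tends to a point $(\tau,y)$ of
$\Lambda$. This point is nonzero because $\Lambda_V\to\Lambda$, and hence
$\tau>0$. Now \eqref{eq:liminf} and \eqref{eq:limsup} give
$\Psi(a,\tau,y)\ge e^{\Phi^*/2}$. Uniqueness forces
$(\tau,y)=(\tau^*,y^*)$ and $a=n\tau^*/|y^*|^2$. The ratio in
\eqref{eq:liminf} therefore converges to $e^{\Phi^*/2}$.

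By Lemma~\ref{lem:shape}(ii), the supremum at $\alpha_0$ is asymptotic to
$\cL_0$. This proves the first two coordinates. Finally,
$\hat\alpha S\,d(t_{\hat m},\hat t)$ is bounded by \eqref{eq:split}, so
$\hat t-t_{\hat m}\to0$. Hence
$D/\hat A=D\hat t/(1+1/\hat\alpha)\to\tau^*$.
\end{proof}

\subsection{Large triangles}

The law of $(\tau^*,y^*)$ depends only on $n$, and it simplifies when $n$
is large. We use the following theorem of \citet{Schmidt1958}. As
$n\to\infty$, the probability that $\Lambda$ misses a Borel set $B$ is
$e^{-\operatorname{vol}B}+o(1)$, uniformly over sets of bounded volume
with $B\cap(-B)=\emptyset$. A stronger Poisson approximation is due to
\citet{Klartag}.

\begin{proposition}[Gumbel limit and added noise]\label{prop:gumbel}
As $n\to\infty$,
\[
P(\Phi^*\le v)\longrightarrow\exp\bigl\{-2e^{(1-v)/2}\bigr\}.
\]
The total variation distance between the laws of $\tau^*$ and
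$\frac n{n-1}\chi^2_{n+1}$ tends to zero.
\end{proposition}

\begin{proof}
The first claim is Schmidt's theorem applied to \eqref{eq:vol}. For the
second, give each point $(\tau,y)$ the level
$\zeta=\operatorname{vol}\{\Phi>\Phi(\tau,y)\}$. The sections of
$\{\Phi>v\}$ have volume proportional to
$\tau^{(n-1)/2}e^{-(n-1)\tau/(2n)}$. The map to $(\zeta,\tau)$ therefore
sends Lebesgue measure to $d\zeta\otimes\pi_n$, where $\pi_n$ is the law
of $\frac n{n-1}\chi^2_{n+1}$.

Fix a Borel set $B\subset(0,\infty)$ and $h>0$. For $k\ge0$, consider the
event that no lattice point has $\zeta\le kh$, some point has
$\zeta\le(k+1)h$, and all such points have $\tau\in B$. These events are
disjoint, and each implies $\tau^*\in B$. Their probabilities are
\[
e^{-(k+1)h}\bigl(e^{h\pi_n(B)}-1\bigr)+o(1)
\ge he^{-(k+1)h}\pi_n(B)+o(1).
\]
Sum over $k<h^{-2}$, let $n\to\infty$ and then let $h\to0$. This gives
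$P(\tau^*\in B)\ge\pi_n(B)-o(1)$, uniformly in $B$.
\end{proof}

This measures the cost for $A$, the parameter that scales the process
variance of the reserve. Let $V\to\infty$ and then $I\to\infty$. The
deviance estimate $D/n$ has logarithmic fluctuations that are
asymptotically normal with variance $2/n$. By Theorem~\ref{thm:limit}, the
unrestricted fit multiplies it by the independent factor $n/\tau^*$. By
the proposition, $\sqrt n\log(n/\tau^*)\to\mathcal N(0,2)$. Global
maximisation thus doubles the asymptotic variance.

\section{Implications for Likelihood-Based Reserving}\label{sec:impl}

\paragraph{What cannot be profiled freely.} Corollary~4.4 of
\citet{VanOirbeek2026} assumes that the supremum over the nuisance
parameters is attained. In the full hierarchy with unrestricted
parameters, this fails on every triangle with two positive cells
(Theorem~\ref{thm:bounded}). The restriction of the parameter set in that
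corollary is essential.

\paragraph{What to constrain.} On a large portfolio, confining the mean
claim size to a fixed interval does not remove the peaks, because
Lemma~\ref{lem:approx}(i) finds one in every interval. A cap on $\alpha$
that is small compared with the claim volume does remove them. The fit
then returns the deviance estimate of $A$ and a flat profile in $\alpha$
(Theorem~\ref{thm:rate}(iii)). A reported likelihood estimate of a
severity shape or a Tweedie power should state the range that was
searched.

\paragraph{What is not shown.} The results of Sections~\ref{sec:large}
and~\ref{sec:limit} are asymptotic, and we give no error bound at a given
volume. The peaks sharpen only at the rate $V^{1/b}$, so the limit law may
be approached slowly on a $10\times10$ triangle. We do not treat triangles
that grow together with the volume, or likelihoods that model rounding.
The results concern global maximisation, and a local optimiser may never
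visit the peaks.

\section{Conclusion}

Free levels push the likelihood of a paid triangle towards equal accident
years. A free severity shape can push it towards equal claims. With a cell
shock, the number of zero cells and Dirichlet's exponent decide whether
the likelihood is bounded. Without one, the same coincidences take over
the fit on a large portfolio, at a rate that depends on the arithmetic of
the development pattern. For almost every pattern they have a limit law
that depends only on the number of cells. The estimate of the severity
shape is then determined by a chance alignment of the amounts.

\begin{thebibliography}{99}

\bibitem[Banaszczyk(1993)]{Banaszczyk1993}
Banaszczyk, W. (1993). New bounds in some transference theorems in the
geometry of numbers. \emph{Mathematische Annalen} 296, 625--635.

\bibitem[Cassels(1957)]{Cassels1957}
Cassels, J.~W.~S. (1957). \emph{An Introduction to Diophantine
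Approximation}. Cambridge University Press.

\bibitem[Clarkson et~al.(1996)]{Clarkson1996}
Clarkson, I.~V.~L., Howard, S.~D. and Mareels, I.~M.~Y. (1996). Estimating
the period of a pulse train from a set of sparse, noisy measurements.
\emph{Proceedings of the International Symposium on Signal Processing and
its Applications}.

\bibitem[Dunn and Smyth(2005)]{DunnSmyth2005}
Dunn, P.~K. and Smyth, G.~K. (2005). Series evaluation of Tweedie
exponential dispersion model densities. \emph{Statistics and Computing}
15, 267--280.

\bibitem[Harnau and Nielsen(2018)]{HarnauNielsen2018}
Harnau, J. and Nielsen, B. (2018). Over-dispersed age-period-cohort
models. \emph{Journal of the American Statistical Association} 113,
1722--1732.

\bibitem[Hartigan(1985)]{Hartigan1985}
Hartigan, J.~A. (1985). A failure of likelihood asymptotics for normal
mixtures. \emph{Proceedings of the Berkeley Conference in Honor of Jerzy
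Neyman and Jack Kiefer}, Vol.~II, 807--810.

\bibitem[He and Chen(2020)]{HeChen2020}
He, M. and Chen, J. (2020). Consistency of the MLE under a two-parameter
gamma mixture model with a structural shape parameter. arXiv:2011.04058.

\bibitem[J{\o}rgensen(1997)]{Jorgensen1997}
J{\o}rgensen, B. (1997). \emph{The Theory of Dispersion Models}. Chapman
and Hall.

\bibitem[Kendall(1974)]{Kendall1974}
Kendall, D.~G. (1974). Hunting quanta. \emph{Philosophical Transactions of
the Royal Society A} 276, 231--266.

\bibitem[Klartag(preprint)]{Klartag}
Klartag, B. Poisson approximation of random lattices. Preprint, Weizmann
Institute of Science.

\bibitem[Kleinbock and Margulis(2012)]{KleinbockMargulis2012}
Kleinbock, D.~Y. and Margulis, G.~A. (2012). On effective equidistribution
of expanding translates of certain orbits in the space of lattices. In
\emph{Number Theory, Analysis and Geometry}. Springer. arXiv:math/0702433.

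\bibitem[Marklof(2024)]{Marklof2024}
Marklof, J. (2024). Smallest denominators. arXiv:2310.11251.

\bibitem[Marklof and Str\"ombergsson(2010)]{MarklofStrombergsson2010}
Marklof, J. and Str\"ombergsson, A. (2010). The distribution of free path
lengths in the periodic Lorentz gas and related lattice point problems.
\emph{Annals of Mathematics} 172, 1949--2033.

\bibitem[Schmidt(1958)]{Schmidt1958}
Schmidt, W.~M. (1958). The measure of the set of admissible lattices.
\emph{Proceedings of the American Mathematical Society} 9, 390--403.

\bibitem[Siegel(1945)]{Siegel1945}
Siegel, C.~L. (1945). A mean value theorem in geometry of numbers.
\emph{Annals of Mathematics} 46, 340--347.

\bibitem[Van Oirbeek(2026)]{VanOirbeek2026}
Van Oirbeek, R. (2026). What paid triangles identify about reserve
uncertainty: information boundaries in loss reserving. arXiv:2610.41087.

\end{thebibliography}

\end{document}
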